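# Selection of Minimizers by Nonautonomous Stochastic Search

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which global minimizer is chosen by the elitist search that keeps the best $m$ points and perturbs one of them with a prescribed radius $r_t$. Suppose that the search approaches a nondegenerate set of minimizers, which is a compact connected manifold or a finite set suitably linked by the steps. For a smooth symmetric step density with sufficient decay, and radii that do not decrease too fast, we give a series whose convergence is necessary and sufficient for the population to converge to a point. If the series diverges and $r_t\to0$, the distributions converge to an explicit measure. For isotropic steps its density is proportional to the normal Hessian determinant raised to the power $-(m+1)/2$. For a bounded continuous positive step density, and radii that are bounded below and have limiting frequencies, we prove that the distributions converge for every coercive real analytic cost function. This fails for smooth cost functions.

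**Keywords** Global optimization · Random search · Evolution strategy · Flat minima · Moran model

**Mathematics Subject Classification (2020)** 90C26 · 60J20 · 60F05

A convergence theorem for a stochastic optimization method usually says that the iterates approach the set $A^\star$ of global minimizers. When $A^\star$ has many points, as in problems with symmetries or redundant parameters, this does not tell us the outcome. Do the iterates settle at one minimizer? If not, does their distribution settle, and which minimizers does it favour?

Ombach and Tarłowski (2012) regarded a scheme $X_t=T_t(X_{t-1},Y_t)$ as a dynamical system on probability measures. They gave general conditions under which it is attracted to the set of all measures supported on $A^\star$. They also stressed that this attractor may be uncountable, which separates optimization from the classical theory of Markov operators with a unique stationary state. Their Lyapunov function, the mean cost, is constant on the attractor, so it cannot show where on the attractor the system goes. Other convergence theorems for elitist search, such as those of Solis and Wets (1981), Tarłowski (2014) and Glasmachers (2020), also leave this open.

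For annealing the answer is known. On a nondegenerate set of minimizers, the low-temperature limit of the Gibbs measures has density proportional to $(\det H)^{-1/2}$, where $H$ is the Hessian in the normal directions (Hwang 1980). A slowly cooled diffusion converges to this limit (Chiang et al. 1987), and Wang and Zhu (2026) have recently obtained sharp results for singular sets of minimizers. Some gradient methods prefer a small trace of the Hessian; see Li et al. (2022) and, for two-point gradient estimates and convex costs, Zhang et al. (2025). An elitist search has no Gibbs equilibrium to follow and estimates no gradient. We know of no earlier selection theorem for it with local steps and a finite population.

In this paper we prove such a theorem. For nondegenerate minimizers and regular steps and radii, one series decides whether the search freezes at a point. If it does not, and the steps are isotropic and shrink to zero, the limit density is proportional to
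$$(\det H)^{-(m+1)/2},$$
where $m$ is the size of the population. Thus even the greedy search with one point squares the Gibbs weights, and $m+1$ acts as an inverse temperature for flatness.

That evolution prefers flat optima is a familiar idea in biology (van Nimwegen et al. 1999; Wilke et al. 2001). Infinite-population models describe selection by a principal eigenfunction; see also Neto et al. (2026). We borrow from Sella and Hirsh (2005) the observation that, with a given fitness and rare symmetric mutations, the model of Moran (1958) is reversible with weights equal to a power of the fitness. In our problem all minimizers have the same cost. The fitness emerges from the geometry of the sublevel sets, every birth carries a mutation, and the radii may mix many scales in any order. We also use the ideas of perturbed test functions (Kushner 1984), Markov functions (Rogers and Pitman 1981) and coupling from the past (Propp and Wilson 1996).

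The main result, Theorem 1, is stated in Sect. 1. In Sects. 2 and 3 we reduce the search to a Moran model on $A^\star$, and in Sect. 4 we study the associated operators. Section 5 completes the proof. Section 6 applies the theorem to Gaussian and Cauchy steps. In Sect. 7 we treat radii bounded away from zero and real analytic cost functions with arbitrary singularities.

## 1

Let $f:\mathbb R^n\to[0,\infty)$ be a continuous function with compact sublevel sets and $\min f=0$, and let $A^\star=f^{-1}(0)$. Fix $m\ge1$, a probability density $q$ on $\mathbb R^n$ and a deterministic sequence of radii $r_t\in(0,1]$.

**Algorithm**

0. Choose a population $X_0=(X_0^1,\dots,X_0^m)$, possibly random, with no member in $A^\star$. Set $t=1$.
1. Independently of each other and of the past, draw a uniform index $I_t\in\{1,\dots,m\}$ and a vector $Y_t$ with density $q$. Form the child $Q_t=X_{t-1}^{I_t}+r_tY_t$.
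2. If $f(Q_t)<\max_i f(X_{t-1}^i)$, obtain $X_t$ by putting $Q_t$ in place of the worst member (the first one, in case of a tie). Otherwise let $X_t=X_{t-1}$.
3. Increase $t$ and go to 1.

This is the $(m+1)$ evolution strategy. For $m=1$ it is the scheme of Ombach and Tarłowski (2012, Sect. 5), with $q$ in place of the uniform density on a cube. Let $\mu_t$ denote the distribution of $X_t$. We make the following assumptions.

(A) $A^\star$ is a smooth submanifold without boundary, of dimension $k<n$, with more than one point. The function $f$ is $C^\infty$ near $A^\star$, and for $x\in A^\star$ the restriction $H(x)$ of its Hessian to the normal space is positive definite. We put $c=n-k$.

(B) The density $q$ is $C^\infty$ and even, and $q(0)>0$. For some $N>k+2$ and all multi-indices $\alpha$ we have $|\partial^\alpha q(y)|\le C_\alpha(1+|y|)^{-N-|\alpha|}$.

(C) $\inf_t t^b r_t>0$ for some $0<b<1/c$.

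Define
$$\chi(r)=\begin{cases}r^2,& k\ge1,\\ \max\{q((y-x)/r):x,y\in A^\star,\ x\neq y\},&k=0.\end{cases}$$

(D) Either $k\ge1$ and $A^\star$ is connected, or $k=0$ and there is $\delta>0$ such that, for every $t$, the pairs $\{x,y\}$ with $q((y-x)/r_t)\ge\delta\chi(r_t)$ form a connected graph on $A^\star$.

(E) $\max_i f(X_t^i)\to0$ with probability 1.

On $A^\star$ we write $dx$ for the volume measure, which is the counting measure if $k=0$. Put
$$w(x)=(\det H(x))^{-1/2},\qquad \kappa(x)=\int_{T_xA^\star}q(\eta)\,d\eta,\qquad a(x)=\kappa(x)w(x),$$
with $\kappa=q(0)$ if $k=0$. Let $\pi$ be the probability measure
$$\pi(dx)=Z^{-1}w(x)a(x)^m\,dx=Z^{-1}\kappa(x)^m(\det H(x))^{-(m+1)/2}\,dx.\tag{1}$$
If $q$ is rotation invariant or $k=0$, then $\kappa$ is constant. Finally, let
$$S_t=\sum_{j=1}^t r_j^{-c},\qquad \Sigma=\sum_{t=1}^\infty\frac{\chi(r_t)\,r_t^{-c}}{S_t}.\tag{2}$$

**Theorem 1** *Assume* (A)–(E).

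1. *If $\Sigma<\infty$, then with probability 1 all the members $X_t^i$ converge to one common point of $A^\star$.*
2. *If $\Sigma=\infty$, then this event has probability 0.*
3. *If $\Sigma=\infty$ and $S_t/t\to\infty$, then $\mu_t$ converges weakly to the distribution of $(X,\dots,X)$, where $X$ has distribution $\pi$. Moreover, with probability 1 every point of $A^\star$ is a limit point of each sequence $(X_t^i)_t$.*

*Remark 1* The radii need not be monotone. The condition $S_t/t\to\infty$ holds if $r_t\to0$, and also if $r_t\to0$ along a set of times of positive lower density.

*Remark 2* Condition (E) is the conclusion of the usual convergence theorems. It holds whenever
$$\sum_t\inf_{|y|\le R}r_t^{-n}q(y/r_t)=\infty\quad\text{for every }R>0.\tag{3}$$
Indeed, the population stays in a compact set, so by the conditional Borel–Cantelli lemma every neighbourhood of $A^\star$ receives infinitely many children. Under (A)–(C), condition (E) also holds if $X_0$ lies in a sufficiently small sublevel set; see Step 2 of Lemma 2.

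The idea of the proof is as follows. A late successful child is described by its projection on $A^\star$ and by its level, and these two are nearly independent. An observer who sees the projections therefore sees the worst member as a uniformly chosen one. This gives a Moran model with fitness $a$. If test functions are weighted by the fixation probabilities of this model, then every radius $r$ produces an operator $L_r$ that is symmetric with respect to the same measure $\pi$. All these operators contract one common norm, so the order in which the radii are used does not matter.

## 2

In Sects. 2–5 we assume (A)–(E) and condition on $X_0$. The letters $C$ and $\delta$ denote positive constants, independent of $r$ and of time, which may change from line to line. Points of $(A^\star)^m$ are written $\mathbf x=(x^1,\dots,x^m)$. For $x\in A^\star$ we put $\hat x=(x,\dots,x)$. The norm $\|\cdot\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant.

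Define kernels on $A^\star$ by
$$K_r(x,dy)=r^{-k}q\Big(\frac{y-x}r\Big)w(y)\,dy,\qquad K_0(x,\cdot)=a(x)\delta_x,$$
and let $a_r(x)=K_r(x,A^\star)$. The part of $A^\star$ in a ball of radius $R$ has volume at most $CR^k$. As $N>k+2$, the function $\bar J_r(x,y)=r^{-k}(1+|y-x|/r)^{-N}$ satisfies
$$\int_{A^\star}\bar J_r(x,y)\big(1+|y-x|^2/r^2\big)\,dy\le C.\tag{4}$$
Together with $q(0)>0$, this gives constants $a_\pm$ such that
$$0<a_-\le a_r(x)\le a_+,\qquad \int|y-x|^2K_r(x,dy)\le C\chi(r).\tag{5}$$

**Lemma 1** *The function $a$ is smooth. For $\Psi\in C^3(A^\star\times(A^\star)^m)$ and $i\le m$,*
$$\Big\|\mathbf x\mapsto\int\Psi(y,\mathbf x)\,(K_r-K_0)(x^i,dy)\Big\|_{\rm Lip}\le C\chi(r)\|\Psi\|_{C^3}.$$
*In particular, $|a_r-a|\le C\chi(r)$.*

*Proof* For $k=0$ this is immediate, so let $k\ge1$. Split the integral against $K_r$ by a smooth cutoff in the geodesic distance from $x^i$ to $y$, at a small fixed radius. By (B), the far part has $C^1$ norm at most $Cr^{N-k}\|\Psi\|_{C^3}$.

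In the near part use a local orthonormal frame to write $y=\exp_{x^i}(z)$ with $z\in\mathbb R^k$. Then $y-x^i=M(x^i,z)z$, where $M$ is a smooth $n\times k$ matrix, $M(x^i,0)$ is the frame, and $|M\eta|\ge|\eta|/2$. After the substitution $z=r\eta$ the near part becomes
$$I(r,\mathbf x)=\int_{\mathbb R^k}q\big(M(x^i,r\eta)\eta\big)\,U(\mathbf x,r\eta)\,d\eta,$$
where $U$ is the product of the cutoff, the Jacobian, $w$ and $\Psi$. This formula makes sense for $|r|\le1$. It is even in $r$, since $q$ is even, and $I(0,\mathbf x)=a(x^i)\Psi(x^i,\mathbf x)$.

By (B), every derivative of $q(M(x,z)\eta)$ with respect to $(x,z)$ is $O((1+|\eta|)^{-N})$. Hence $\kappa$ is smooth. Moreover, the derivatives of the integrand of order at most two in $r$ and at most one in $\mathbf x$ are bounded by the integrable function $C\|\Psi\|_{C^3}(1+|\eta|)^{2-N}$. Taylor's formula in $r$ gives $\|I(r,\cdot)-I(0,\cdot)\|_{C^1}\le Cr^2\|\Psi\|_{C^3}$. □

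Let $g=\sqrt f$, and let $\operatorname{pr}$ be the nearest-point projection onto $A^\star$. By (A), there is a tubular neighbourhood of $A^\star$ in which $g$ is Lipschitz, is comparable to the distance from $A^\star$, and grows at a rate at least $\delta$ along normal rays. Fix $\bar\rho\le1$ so small that $\{g\le\bar\rho\}$ lies well inside this neighbourhood. Put $\rho_t=\max_i g(X_t^i)$.

**Lemma 2** *With probability 1, $\ \sum_t(\rho_{t-1}/r_t)^{c+1}<\infty$.*

*Proof* Step 1. We claim that if $g(\xi)\le\rho\le\bar\rho$, $r\le1$ and $Y$ has density $q$, then
$$\operatorname{Prob}\big(g(\xi+rY)\le\rho-\delta\min(r,\rho)\big)\ge\delta\min(1,\rho/r)^c.\tag{6}$$
Choose a small $\delta_0$ with $q\ge q(0)/2$ on $\{|y|\le2\delta_0\}$.

If $|\xi-\operatorname{pr}\xi|>\delta_0r$, move from $\xi$ towards $\operatorname{pr}\xi$ by $\delta_0r$. On a ball of radius $\delta r$ around the resulting point we have $g\le\rho-\delta r$, and this ball is hit with probability bounded below.

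Otherwise consider the points $y+z$, where $y\in A^\star$, $|y-\operatorname{pr}\xi|\le\delta_0r/2$, and $z$ is normal at $y$ with $|z|\le\delta\min(r,\rho)$. They lie within $2\delta_0r$ of $\xi$ and satisfy $g\le\rho/2$. Their volume is at least a constant times $r^k\min(r,\rho)^c$. This proves (6).

Step 2. Fix $b<b'<1/c$. Let $T$ be a large power of 2 and let $\ell=(4T)^{-b'}$, so that $r_t\ge\ell$ for $t\le2T$. Consider the thresholds $\rho^{(j)}=\bar\rho-j\delta\ell$, as long as $\rho^{(j)}\geq \ell$. While the population lies in $\{g\le\rho^{(j)}\}$, each child falls in $\{g\le\rho^{(j+1)}\}$ with probability at least $\delta(\rho^{(j)})^c$, by (6). After $m$ such children the whole population is in the smaller set.

Hence, if $\rho_T\le\bar\rho$, the expected number of times $t\in(T,2T]$ with $\rho_{t-1}>\ell$ is at most
$$C\sum_j(\rho^{(j)})^{-c}\le C\ell^{-c}\log(1/\ell).$$
By Markov's inequality, $\operatorname{Prob}(\rho_T\le\bar\rho,\ \rho_{2T}>\ell)\le CT^{b'c-1}\log T$, which is summable over the powers of 2. So, almost surely, $\rho_t\le t^{-b'}$ for all large $t$. Here (E) was used only to ensure that $\rho_t\le\bar\rho$ for some $t$.

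Step 3. Let $\gamma=1-b/b'$. By Step 2 and (C), for large $t$ we have $\rho_{t-1}/r_t\le C\rho_{t-1}^\gamma$, which tends to 0. The sequence $\sum_i g(X_t^i)^\gamma$ is nonnegative and nonincreasing, so its conditional expected decrements have an almost surely finite sum. By (6), for large $t$ the conditional expected decrement at time $t$ is at least
$$\delta(\rho_{t-1}/r_t)^c\rho_{t-1}^\gamma\ge\delta(\rho_{t-1}/r_t)^{c+1}.\qquad\square$$

Define the *level* of a point by $V(\xi)=\omega_c(2f(\xi))^{c/2}$, where $\omega_c$ is the volume of the unit ball in $\mathbb R^c$. The image of Lebesgue measure on $\{g\le\bar\rho\}$ under $(\operatorname{pr},V)$ is
$$w(y)\big(1+O(v^{1/c})\big)\,dy\,dv.\tag{7}$$
To see this, write $\xi=y+\sigma H(y)^{-1/2}\vartheta$ with $\vartheta$ a unit normal vector. Lebesgue measure becomes $w(y)(1+O(\sigma))\sigma^{c-1}d\sigma\,d\vartheta\,dy$. Also $\sqrt{2f}=\sigma+O(\sigma^2)$, with derivative $1+O(\sigma)$ in $\sigma$. Changing the variable $\sigma$ to $V$ and integrating over $\vartheta$ gives (7).

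We now introduce a continuous-time *model* of the search. Put $S_0=0$ and $r(s)=r_t$ for $s\in(S_{t-1},S_t]$. A state consists of positions $\mathbf x\in(A^\star)^m$ and positive levels $v^1,\dots,v^m$, whose maximum is denoted by $v^*$. The model starts at a time $s_0\ge1$ and is driven by a unit Poisson process $\Pi$ of points $(s,v,u)\in(s_0,\infty)\times(0,\infty)\times(0,a_+)$.

- A point is a *child* if $u\le\bar a_s:=m^{-1}\sum_i a_{r(s)}(x^i_{s-})$.
- A child is *accepted* if $v<v^*_{s-}$.
- An accepted child draws its parent $i$ and its position $y$ from the distribution $K_{r(s)}(x^i_{s-},dy)/(m\bar a_s)$, and replaces the member with the largest level.

The rate of acceptances is at most $a_+v^*_{s_0}$, so the model is well defined.

**Lemma 3** *On the event $\rho_{t_0}\le\bar\rho$, start the model at time $S_{t_0}$ from the projections and levels of $X_{t_0}$. The model and the search can be coupled so that, with probability tending to 1 as $t_0\to\infty$, the state of the model at time $S_t$ consists of the projections and levels of $X_t$ for all $t\ge t_0$.*

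*Proof* Consider one step, with $r=r_t$ and $\rho=\rho_{t-1}\le\min(\bar\rho,r)$. The largest level $v^*$ is a constant times $\rho^c$. If $\xi$ is the parent and $V(\eta)<v^*$, then both points lie within $C\rho$ of their projections. Thus, by (B),
$$\Big|r^{-n}q\Big(\frac{\eta-\xi}r\Big)-r^{-n}q\Big(\frac{\operatorname{pr}\eta-\operatorname{pr}\xi}r\Big)\Big|\le C\,\frac\rho r\,r^{-c}\bar J_r(\operatorname{pr}\xi,\operatorname{pr}\eta).$$
By (4) and (7), the subprobability distribution of the projection and level of an accepted child differs in total variation from
$$r^{-c}\,\frac1m\sum_iK_r(\operatorname{pr}X^i_{t-1},dy)\,1_{(0,v^*)}(v)\,dv$$
by at most $C(\rho/r)^{c+1}$.

The displayed measure is the intensity of the first acceptance in the model, multiplied by the length $r^{-c}$ of the interval $(S_{t-1},S_t]$. Its mass is $O((\rho/r)^c)$. It therefore describes the transition of the model over this interval up to an error $O((\rho/r)^{2c})$. So the two transitions differ by at most $\epsilon_t=C(\rho_{t-1}/r_t)^{c+1}$. This bound is trivial if $\rho>r$.

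Use a maximal coupling at each step until the first disagreement. Since $\epsilon_t$ is known at time $t-1$, for every $\epsilon>0$ the probability of failure is at most
$$\operatorname{Prob}(\rho_{t_0}>\bar\rho)+\epsilon+\operatorname{Prob}\Big(\sum_{t>t_0}\epsilon_t>\epsilon\Big).$$
Now apply (E) and Lemma 2. □

## 3

The levels in the model are always the $m$ smallest among the initial levels and the levels of the children born so far. Every point of $\Pi$ with $u\le a_-$ is a child. Hence $v_s^*$ is at most $v^*_{s_0}$, and is stochastically smaller than $\Gamma/(a_-(s-s_0))$, where $\Gamma$ is a sum of $m$ independent standard exponential variables. Conversely, if $v_s^*<v^*_{s_0}$, then some point of $\Pi$ with time at most $s$ has level at most $v^*_s$. Therefore
$$\sup_s\mathrm E(sv_s^*)^2<\infty,\qquad \limsup_{s\to\infty}\operatorname{Prob}(sv^*_s\le\zeta)\le a_+\zeta\quad(\zeta>0).\tag{8}$$

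Call the levels *balanced* if, given $(\mathbf x,v^*)$, a uniformly chosen member has level $v^*$ and the other levels are independent and uniform on $(0,v^*)$. Let $\mathbf x^{j\to y}$ be $\mathbf x$ with $x^j$ replaced by $y$. For $0\le r\le1$ define
$$G_r\Phi(\mathbf x)=\frac1{m^2}\sum_{i,j}\int K_r(x^i,dy)\big(\Phi(\mathbf x^{j\to y})-\Phi(\mathbf x)\big).$$

**Lemma 4** *From any initial state, the levels are balanced at an almost surely finite stopping time $\tau$, conditionally on $\tau$. From a balanced start, $(\mathbf x_s,v_s^*)$ is a Markov process. Its positions jump according to the generator $v_s^*G_{r(s)}$, and at each acceptance $v^*$ is multiplied by an independent copy of the maximum of $m$ uniform variables on $(0,1)$.*

*Proof* Let $v_-$ be the smallest initial level, and let $\tau$ be the birth time of the $m$th child with level below $v_-$. Before $\tau$ none of these children is the worst member, so their exact levels have no influence on the evolution. At time $\tau$ they form the whole population. Their levels are thus independent, uniform on $(0,v_-)$, and independent of $\tau$ and $\mathbf x_\tau$. Conditioning on the maximum gives the first statement.

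From a balanced state, the time of the next acceptance, its parent and its position depend only on the present time and on $(\mathbf x,v^*)$. The replaced index is uniform. Given all these data, the $m-1$ surviving levels and the new level are independent and uniform on $(0,v^*)$. So the new state is balanced, given the observed history, and induction completes the proof. □

The next lemma requires that most acceptances be local, in the sense that
$$\frac1s\int_1^s\chi(r(\sigma))\,d\sigma\longrightarrow0,\quad\text{as }s\to\infty.\tag{L}$$

**Lemma 5** *Assume* (L), *and let the start be balanced, with given $s_0$, $\mathbf x_{s_0}$ and $v^*_{s_0}$. Then, as $s\to\infty$, we have $\mathrm E\operatorname{diam}\{x^1_s,\dots,x^m_s\}\to0$ and*
$$\sup_{\|h\|_{\rm Lip}\le1}\Big|\,\mathrm E\big[sv_s^*\,h(\mathbf x_s)\big]-m\,\mathrm E\big[h(\hat x_s^1)/a(x_s^1)\big]\Big|\longrightarrow0.\tag{9}$$

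*Proof* Step 1. Fix $0<\epsilon<1/2$. Let $\nu$ be the number of acceptances in $(\epsilon s,s]$, and let $R$ be the sum of their parent-to-child distances. By (5), (8), (L) and the Cauchy–Schwarz inequality,
$$\mathrm ER\le\frac C{\epsilon s}\int_{\epsilon s}^s\chi(r(\sigma))^{1/2}\,d\sigma\longrightarrow0.$$

By (8), $\limsup_s\operatorname{Prob}(v_s^*/v^*_{\epsilon s}>\sqrt\epsilon)$ tends to 0 with $\epsilon$. By Lemma 4, this ratio is the product of the first $\nu$ terms of an i.i.d. sequence with values in $(0,1)$ and a fixed distribution. So, for every $l$, $\limsup_s\operatorname{Prob}(\nu\le l)$ tends to 0 with $\epsilon$.

At each acceptance, any prescribed pair of parent and replaced index has conditional probability at least $a_-/(m^2a_+)$. If member 1 replaces the members $2,\dots,m$ in succession, the whole population acquires a common ancestor. The number of acceptances after time $\epsilon s$ needed to obtain a common ancestor thus has a uniformly geometric tail. When a common ancestor has appeared by time $s$, the diameter at time $s$ is at most $2R$. Letting $s\to\infty$ and then $\epsilon\to0$ proves the first statement.

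With $z=x^1_{\epsilon s}$, it follows that for fixed $\epsilon$
$$\sup_{\epsilon s\le\sigma\le s}\max_i|x^i_\sigma-z|\le\operatorname{diam}\{x^1_{\epsilon s},\dots,x^m_{\epsilon s}\}+R\longrightarrow0\tag{10}$$
in probability. The left side is bounded, so it also tends to 0 in $L^2$.

Step 2. Call a point of $\Pi$ *regular* if its time lies in $(\epsilon s,s]$ and $u\le a(z)$. The $m$th smallest level of a regular point equals $\Gamma/((1-\epsilon)s\,a(z))$, where $\Gamma$ is distributed as above and is independent of $z$.

Let $\zeta=\epsilon^{-1/2}$, and consider the points with time at most $s$ and level at most $\zeta/s$. The expected number of them that are children or regular, but not both, is at most
$$\zeta a_+\epsilon+\frac\zeta s\int_{\epsilon s}^s\mathrm E|\bar a_\sigma-a(z)|\,d\sigma=a_+\sqrt\epsilon+o(1),$$
by Lemma 1, (L) and (10). With probability tending to 1, all the initial levels exceed $\zeta/s$. Hence the equality $sv_s^*=\Gamma/((1-\epsilon)a(z))$ fails with probability at most
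$$a_+\sqrt\epsilon+\operatorname{Prob}\big(\Gamma>a_-/(2\sqrt\epsilon)\big)+o(1).$$
Both sides of the equality are bounded in $L^2$, so
$$\lim_{\epsilon\to0}\limsup_{s\to\infty}\mathrm E\big|sv_s^*-\Gamma/a(z)\big|=0.$$
By (10), up to errors that vanish in this double limit uniformly in $h$, the first expectation in (9) equals $\mathrm E[\Gamma h(\hat z)/a(z)]=m\,\mathrm E[h(\hat z)/a(z)]$. One more use of (10) replaces $z$ by $x_s^1$. □

## 4

The operator $G_0$ generates a Moran model without mutation, in which member $j$ copies member $i$ at rate $a(x^i)/m^2$. Let $p_i(\mathbf x)>0$ be the probability that the descendants of member $i$ take over the population. These probabilities are obtained from a nonsingular finite linear system whose coefficients are linear in $a(x^1),\dots,a(x^m)$. So they are smooth functions of $\mathbf x$. For a function $\phi$ on $A^\star$ define
$$\widetilde\phi(\mathbf x)=\sum_ip_i(\mathbf x)\phi(x^i).$$
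This is the expected value of $\phi$ at the final common position, so $G_0\widetilde\phi=0$. Lemma 1 now gives
$$\|G_r\widetilde\phi\|_{\rm Lip}\le C\chi(r)\|\phi\|_{C^3}.\tag{11}$$

If $l$ members are at $y$ and $m-l$ are at $x$, then $l$ increases and decreases at rates in the ratio $a(y):a(x)$. By the gambler's ruin formula, a single member at $y$ takes over with probability
$$\frac{a(y)^{m-1}}{F(x,y)},\qquad F(x,y)=\sum_{j=0}^{m-1}a(x)^ja(y)^{m-1-j}.$$
Define
$$L_r\phi(x)=\frac m{a(x)}\,G_r\widetilde\phi(\hat x)=\frac m{a(x)}\int K_r(x,dy)\frac{a(y)^{m-1}}{F(x,y)}\big(\phi(y)-\phi(x)\big).\tag{12}$$
For a symmetric function $J(x,y)$ write $\Lambda_J\phi(x)=\int J(x,y)(\phi(y)-\phi(x))\,\pi(dy)$. By (1), we have $L_r=\Lambda_{J_r}$, where
$$J_r(x,y)=r^{-k}q\Big(\frac{y-x}r\Big)\frac{mZ}{a(x)a(y)F(x,y)}.\tag{13}$$
This function is symmetric, so every $L_r$ is symmetric in $L^2(\pi)$.

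Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Write $[\psi]=\psi(y)-\psi(x)$ and put
$$\mathcal E(\psi)=-\langle L_r\psi,\psi\rangle=\frac12\iint J_r[\psi]^2\,d\pi\,d\pi.$$

**Lemma 6** *Let $k\ge1$. For every smooth $\psi$ and $0<r\le1$,*
$$\iint\bar J_r[\psi]^2\,d\pi\,d\pi\le C\mathcal E(\psi),\qquad r^2\|\psi-\pi(\psi)\|^2\le C\mathcal E(\psi).$$

*Proof* For $\ell\in\mathbb R$, let $\Delta(\ell)$ be the $L^2$ norm of $(x,\vartheta)\mapsto\psi(\exp_x\ell\vartheta)-\psi(x)$ on the unit tangent bundle of $A^\star$. The geodesic flow preserves the Liouville measure, so $\Delta$ is even and subadditive. Since $q(0)>0$, geodesic polar coordinates give, for a small fixed $\delta_0$,
$$\frac1r\int_{\delta_0r/2}^{\delta_0r}\Delta(\ell)^2\,d\ell\le C\mathcal E(\psi).$$
For $0\le\ell\le\delta_0r/4$, average the inequality $\Delta(\ell)\le\Delta(\ell')+\Delta(\ell'+\ell)$ over $\ell'\in[\delta_0r/2,3\delta_0r/4]$. This yields $\Delta(\ell)^2\le C\mathcal E(\psi)$. By subadditivity,
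$$\Delta(\ell)^2\le C(1+\ell/r)^2\mathcal E(\psi)\quad\text{for all }\ell\ge0.$$

As $A^\star$ is compact and connected, its geodesic distance $d$ is comparable to the Euclidean one. Let $d_0$ be its geodesic diameter. Each exponential map sends the ball of radius $d_0$ onto $A^\star$, with bounded Jacobian. So, for every function $h\ge0$,
$$\iint h(d(x,y))[\psi]^2\,d\pi\,d\pi\le C\mathcal E(\psi)\int_0^{d_0}h(\ell)\,\ell^{k-1}(1+\ell/r)^2\,d\ell.$$
Take $h(\ell)=r^{-k}(1+\ell/r)^{-N}$ for the first inequality and $h=1$ for the second. □

**Proposition 1** *There is an inner product $\langle\cdot,\cdot\rangle_*$ on smooth functions such that $\|\phi\|_{C^3}\le C\|\phi\|_*$ and*
$$\langle L_r\phi,\phi\rangle_*\le-\delta\chi(r)\|\phi\|_*^2$$
*whenever $\pi(\phi)=0$ and $r$ is one of the radii $r_t$.*

*Proof* If $k=0$, the inner product of $L^2(\pi)$ will do, by (D) and (13). Let $k\ge1$. Fix finitely many smooth vector fields that span every tangent space. Let $D$ be one of them, and let $e$ be its divergence with respect to $\pi$. Differentiating under the integral and integrating by parts in $y$, we get
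$$D\Lambda_J\phi=\Lambda_JD\phi+\Lambda_{J'}\phi-e\,\Lambda_J\phi,\qquad J'=\big(D_x+D_y+e(x)+e(y)\big)J.$$
The function $J'$ is again symmetric. By induction, for every product $D^\alpha$ of $j$ of our vector fields,
$$D^\alpha L_r\phi=L_rD^\alpha\phi+\sum h\,\Lambda_JD^{\alpha'}\phi.\tag{14}$$
Here the sum is finite, each $D^{\alpha'}$ has fewer than $j$ factors, each $h$ is smooth and independent of $r$, and each $J$ arises from $J_r$ by finitely many operations $J\mapsto J'$.

Repeated application of operators $D_x+D_y$ to $y-x$ gives functions that are $O(|y-x|)$. Hence (B) and (13) imply $|J|\le C\bar J_r$ for all these $J$. By symmetry, the Cauchy–Schwarz inequality, (4) and Lemma 6,
$$|\langle h\Lambda_J\psi',\psi\rangle|=\frac12\Big|\iint J\,[\psi'][h\psi]\,d\pi\,d\pi\Big|\le C\mathcal E(\psi')^{1/2}\big(\mathcal E(\psi)+r^2\|\psi\|^2\big)^{1/2}.\tag{15}$$

Put $\mathcal E_j=\sum_{|\alpha|=j}\mathcal E(D^\alpha\phi)$. Integration by parts gives $|\pi(D^\alpha\phi)|\le C\|\phi\|$. Since $\pi(\phi)=0$, Lemma 6 yields
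$$r^2\sum_{|\alpha|=j}\|D^\alpha\phi\|^2\le C(\mathcal E_j+\mathcal E_0).\tag{16}$$
From (14)–(16) and Young's inequality,
$$\sum_{|\alpha|=j}\langle D^\alpha L_r\phi,D^\alpha\phi\rangle\le-\tfrac12\mathcal E_j+C\sum_{i<j}\mathcal E_i.$$

Fix $j_0>3+k/2$ and define
$$\langle\phi,\psi\rangle_*=\sum_{j\le j_0}\epsilon^j\sum_{|\alpha|=j}\langle D^\alpha\phi,D^\alpha\psi\rangle.$$
For a small fixed $\epsilon$ we obtain $\langle L_r\phi,\phi\rangle_*\le-\frac14\sum_j\epsilon^j\mathcal E_j$, which is at most $-\delta r^2\|\phi\|_*^2$ by (16). The Sobolev embedding theorem gives $\|\phi\|_{C^3}\le C\|\phi\|_*$. □

## 5

*Proof of Theorem 1* By (E) and Lemma 3, it suffices to prove the statements for the positions $\mathbf x_{S_t}$ of the model, started at an arbitrary time from an arbitrary state. By Lemma 4 and the strong Markov property, we may assume a balanced start with given $s_0$, $\mathbf x_{s_0}$ and $v^*_{s_0}$.

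Put
$$\Theta(s)=\int_1^s\chi(r(\sigma))\,\frac{d\sigma}\sigma.$$
We have $S_t\ge t$ and, by (C), $r_t^{-c}\le Ct^{bc}$. Thus $S_t/S_{t-1}\to1$, and $\Sigma<\infty$ if and only if $\Theta(\infty)<\infty$.

Step 1. Assume that $\Theta(\infty)<\infty$. Then (L) holds, by dominated convergence. For smooth $\phi$ the process
$$\widetilde\phi(\mathbf x_s)-\int_{s_0}^sv_\sigma^*\,G_{r(\sigma)}\widetilde\phi(\mathbf x_\sigma)\,d\sigma$$
is a martingale. By (8) and (11), the expected total variation of the integral is at most $C\|\phi\|_{C^3}\Theta(\infty)$. So the martingale is bounded in $L^1$, and $\widetilde\phi(\mathbf x_s)$ converges almost surely.

Apply this to the coordinate functions and to $|x|^2$. We find that both
$$\bar x_s=\sum_ip_i(\mathbf x_s)x_s^i\qquad\text{and}\qquad\sum_ip_i(\mathbf x_s)|x_s^i-\bar x_s|^2$$
converge almost surely. By Lemma 5 the second limit is 0. The $p_i$ are bounded below, so every $x_s^i$ tends to $\lim\bar x_s$. This proves statement 1.

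Step 2. Assume that $\Theta(\infty)=\infty$ and that (L) holds. Fix a smooth $\phi$ with $\pi(\phi)=0$ and a terminal time $s_1$. Solve the backward equation
$$\partial_s\phi_s=-s^{-1}L_{r(s)}\phi_s,\qquad\phi_{s_1}=\phi,\qquad s_0\le s\le s_1.$$
The function $r(s)$ takes finitely many values on this interval, and each $L_r$ is bounded on every $C^j(A^\star)$. So the solution is smooth in $x$. By the symmetry of $L_r$ we have $\pi(\phi_s)=0$, and Proposition 1 gives
$$\|\phi_s\|_{C^3}\le C\|\phi\|_*\exp\big(-\delta(\Theta(s_1)-\Theta(s))\big).\tag{17}$$

By Lemma 4 and Dynkin's formula, for almost every $s$,
$$\frac d{ds}\,\mathrm E\,\widetilde{\phi_s}(\mathbf x_s)=\frac1s\,\mathrm E\Big[sv_s^*\,G_{r(s)}\widetilde{\phi_s}(\mathbf x_s)-\widetilde{L_{r(s)}\phi_s}(\mathbf x_s)\Big].$$
We compare both terms in the bracket with $\mathrm E\,L_{r(s)}\phi_s(x_s^1)$. For the first term use (9) with $h=G_{r(s)}\widetilde{\phi_s}$, together with (11) and (12). For the second, note that $\|L_r\phi_s\|_{\rm Lip}\le C\chi(r)\|\phi_s\|_{C^3}$, again by (11) and (12), and that the expected diameter of the population tends to 0. We obtain
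$$\Big|\frac d{ds}\,\mathrm E\,\widetilde{\phi_s}(\mathbf x_s)\Big|\le\epsilon(s)\,\Theta'(s)\,\|\phi_s\|_{C^3},$$
where $\epsilon(s)$ is bounded, is independent of $s_1$, and tends to 0. Integrating and using (17),
$$|\mathrm E\,\widetilde\phi(\mathbf x_{s_1})|\le C\|\phi\|_*\Big(e^{-\delta(\Theta(s_1)-\Theta(s_0))}+\int_{s_0}^{s_1}\epsilon(s)\,e^{-\delta(\Theta(s_1)-\Theta(s))}\,d\Theta(s)\Big).$$
The right side tends to 0 as $s_1\to\infty$. Since the diameter tends to 0 in probability, $\mathbf x_s$ converges in distribution to $(X,\dots,X)$, where $X$ has distribution $\pi$.

This holds from every starting time and state. So, for a nonempty open set $O\subset A^\star$, the conditional probability that $x^i_{S_t}\in O$ infinitely often, given any finite past, is at least $\pi(O)>0$. By Lévy's zero–one law this event has probability 1. Let $O$ run through a countable base. Then, almost surely, every point of $A^\star$ is a limit point of each member.

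If $S_t/t\to\infty$, then (L) holds. Indeed, the set of $s\le S_t$ with $r(s)>\epsilon$ has measure at most $t\epsilon^{-c}=o(S_t)$, while $\chi$ is bounded and $\chi(r)\to0$ as $r\to0$. We have thus proved statement 3, and also statement 2 under (L).

Step 3. It remains to prove statement 2 when (L) fails. Then there are $\delta_1>0$ and $s_j\to\infty$ such that the set $E_j=\{s\le s_j:\chi(r(s))\ge\delta_1\}$ has measure at least $\delta_1s_j$. There is also $\delta_2>0$ such that
$$K_{r(s)}\big(x,\{y:|y-x|\ge\delta_2\}\big)\ge\delta_2\qquad\text{for all }s\in E_j,\ x\in A^\star.$$
For $k\ge1$ this follows from $q(0)>0$, and for $k=0$ from (D).

Condition on the past up to a time $s'$, and take the point of $\Pi$ of lowest level with time in $(s',s_j]$. For large $j$, with probability at least $\delta_1a_-/(2a_+)$, its time is in $E_j$, it has $u\le a_-$, and its level is below all the levels present at time $s'$. It is then accepted, and with conditional probability at least $\delta_2/a_+$ it lies at distance at least $\delta_2$ from its parent. These bounds do not depend on $s'$. By Lévy's zero–one law, infinitely many such long jumps occur almost surely.

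By (8), the probability of two acceptances in $(S_{t-1},S_t]$ is at most $C(r_t^{-c}/S_t)^2\le Cr_t^{-c}S_t^{bc-2}$. This is summable, because $bc<1$. Hence, for infinitely many $t$, some member of $\mathbf x_{S_t}$ is at distance at least $\delta_2$ from some member of $\mathbf x_{S_{t-1}}$. The members cannot converge to a common point, and the proof of Theorem 1 is complete. □

## 6

In this section we apply Theorem 1 to the two most common step distributions. Note first that, under (C), $\log t\le\log S_t\le C\log t$ for $t\ge2$, and that $r_t^{-c}/S_t\sim\log S_t-\log S_{t-1}$. If $\chi(r_t)$ is nonincreasing, summation by parts therefore gives
$$\Sigma<\infty\iff\sum_t\chi(r_t)/t<\infty.$$
In the following corollaries, $\pi$ has density proportional to $(\det H)^{-(m+1)/2}$.

**Corollary 1** *Let $q$ be the standard Gaussian density and let $r_t$ decrease to 0. Assume* (A), (C) *and* (E), *with $A^\star$ connected and $k\ge1$. If $\sum r_t^2/t<\infty$, the population converges almost surely to a point. Otherwise the distribution of each member converges to $\pi$.*

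For $r_t=(\log(t+2))^{-\beta}$ with $\beta>0$, the first case occurs exactly when $\beta>1/2$. If $\beta<1/2$, then (3) holds, so (E) need not be assumed.

**Corollary 2** *Let $q(y)$ be proportional to $(1+|y|^2)^{-(n+1)/2}$ and let $r_t$ decrease to 0. Assume* (A) *and* (C), *with $c\ge2$ and $A^\star$ connected or finite. Put $\gamma=2$ if $k\ge1$ and $\gamma=n+1$ if $k=0$. If $\sum r_t^\gamma/t<\infty$, the population converges almost surely to a point. Otherwise the distribution of each member converges to $\pi$.*

*Proof* Condition (B) holds with $N=n+1>k+2$. If $k=0$, then $q((y-x)/r)$ is comparable to $r^{n+1}$ for every pair $x\ne y$, which gives (D). The terms of (3) are at least a constant times $r_t$, and $\sum r_t=\infty$ by (C). So (E) holds. □

For example, let $f$ have two nondegenerate global minimizers whose Hessian determinants are in the ratio $1:4$. The Gibbs limit gives the flatter one the mass $2/3$. In the divergent case of Corollary 2 its mass is $4/5$ for $m=1$ and $1024/1025$ for $m=9$.

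*Remark 3* Frequent global steps, as used by Ombach and Tarłowski (2012), do not change the limit. Take $f$ and $q$ as in Corollary 1. Let $r_t=1$ for even $t$ and $r_t=(\log(t+2))^{-\beta}$ for odd $t$, with $\beta>0$. Then (3) holds and $S_t$ is comparable to $t(\log t)^{c\beta}$. So $\Sigma=\infty$ exactly when $\beta\min(2,c)\le1$, and in that case the limit is again $\pi$.

*Remark 4* Theorem 1 is asymptotic. The model makes only about $m\log S_t$ acceptances in the first $t$ steps, so the selection is slow, and we claim no finite-time bound. Recombination, adaptive radii and discontinuous step densities are not covered.

## 7

We now drop (A)–(E) and keep the radii away from zero. Let $\lambda_h$ be the uniform distribution on $\{f\le h\}$. In this section the members of the population are listed in order of increasing cost.

**Theorem 2** *Let $q$ be bounded, continuous and positive. Let $r_t\in[\varepsilon,1]$ for some $\varepsilon>0$, and let $t^{-1}\sum_{j\le t}\delta_{r_j}$ converge weakly to a measure $\theta$.*

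1. *Assume that the level sets of $f$ have Lebesgue measure 0 and that $\lambda_h$ converges weakly to a measure $\lambda$ as $h\to0$. Then $\mu_t$ converges weakly. The limit depends only on $m$, $q$, $\theta$ and $\lambda$, and it has the same null sets as the product measure $\lambda^m$.*
2. *The assumptions of statement 1 hold for every real analytic $f$ with compact sublevel sets.*
3. *There is a $C^\infty$ function $f$ on $\mathbb R$, with compact sublevel sets and null level sets, for which $\mu_t$ does not converge.*

Statement 2 is a counterpart, for distributions, of the theorem of Łojasiewicz (1984) that bounded trajectories of an analytic gradient flow converge.

*Proof* Step 1. Condition on $X_0$, so that the population stays in a compact sublevel set $A$. For $y\in A$, the density
$$\bar q(r,\mathbf x,y)=\frac1m\sum_ir^{-n}q\Big(\frac{y-x^i}r\Big)$$
of a child lies between positive constants $q_-$ and $q_+$. Let $W(\xi)$ be the Lebesgue measure of $\{f\le f(\xi)\}$. This is a strictly increasing function of $f(\xi)$, and it maps Lebesgue measure to Lebesgue measure on $(0,\infty)$. Choose $0<v_0<\min_iW(X_0^i)$ with $q_+v_0\le1$.

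We generate the search by rejection sampling. Independently for each $t$, draw a *candidate* $(\eta_t,u_t)$ from Lebesgue measure on $\{W\le v_0\}\times[0,q_+]$. With the remaining probability there is no candidate. If there is one and $u_t\le\bar q(r_t,X_{t-1},\eta_t)$, the child is $\eta_t$. Otherwise the child is drawn from its conditional distribution on $\{W>v_0\}$. This gives the correct transition probabilities.

Let $\Pi_T$ be the point process of the vectors $(t/T,\,TW(\eta_t),\,u_t,\,r_t,\,\eta_t)$, $t\le T$. Its mean measure converges vaguely to
$$ds\,dv\,du\,\theta(dr)\,\lambda(dy)\quad\text{on }[0,1]\times[0,\infty)\times[0,q_+]\times[\varepsilon,1]\times A.$$
The points are independent, and each falls in a given compact set with probability $O(1/T)$. By the Poisson limit theorem for null arrays (Kallenberg 2002, Chap. 16), $\Pi_T$ converges in distribution to a Poisson process $\Pi_\infty$ with this intensity.

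Call an integer $j$ a *renewal* of a configuration if the set $\{s\le1/j,\ v\le j\}$ contains exactly $m$ of its points, all with $u<q_-$. For $\Pi_\infty$, each $j$ is a renewal with the same probability $e^{-q_+}q_-^m/m!>0$. The event that there are infinitely many renewals depends only on the points with arbitrarily small $s$. By Kolmogorov's zero–one law it has probability 1.

Let $j$ be the first renewal of a configuration. Start with its $m$ points, and examine in order of time the finitely many points with $s>1/j$ and $v\le j$. Treat such a point as a child if $u\le\bar q(r,\mathbf x,y)$, where $\mathbf x$ lists the current positions, and keep the $m$ points with the smallest $v$. Let $\Psi$ denote the final list of positions.

If the first renewal of $\Pi_T$ satisfies $j<Tv_0$, its $m$ points form the population at time $\lfloor T/j\rfloor$, whatever happened earlier. In that case $X_T=\Psi(\Pi_T)$. Almost surely, $\Pi_\infty$ has no ties, no points on the boundaries of the sets used above, and no equality in any test. So $\Psi$ is almost surely continuous at $\Pi_\infty$, the first renewals of $\Pi_T$ are tight, and $X_T$ converges in distribution to $\Psi(\Pi_\infty)$.

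For two initial populations, or two functions with the same $\lambda$, we may use the same constants $q_\pm$. Hence the limit depends only on $m$, $q$, $\theta$ and $\lambda$. The positions of the points of $\Pi_\infty$ are independent with distribution $\lambda$, so the limit is absolutely continuous with respect to $\lambda^m$. With probability $(q_-/q_+)^m$ the $m$ points with the smallest $v$ all have $u<q_-$, and then they form the final population. So the limit is at least $(q_-/q_+)^m\lambda^m$. This proves statement 1.

Step 2. The level sets of a nonconstant real analytic function are null. We use the following standard consequence of the resolution of singularities (Arnold et al. 1988, Chap. 7; Watanabe 2009). There are $\alpha>0$ and an integer $j\ge0$ such that the limit
$$l(\psi)=\lim_{\beta\to\infty}\beta^\alpha(\log\beta)^{-j}\int\psi\,e^{-\beta f}\,d\xi$$
exists and is finite for every $\psi\in C_c^\infty(\mathbb R^n)$, and is positive if $\psi>0$ on $A^\star$.

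For $\psi\ge0$ that is positive on $A^\star$, Karamata's Tauberian theorem (Bingham et al. 1987, Sect. 1.7) gives
$$\int_{\{f\le h\}}\psi\,d\xi\sim\frac{l(\psi)}{\Gamma(\alpha+1)}\,h^\alpha\big(\log(1/h)\big)^j,\quad\text{as }h\to0.$$
Dividing by the same relation for a function equal to 1 near $A^\star$, we see that $\lambda_h(\psi)$ converges. Such functions $\psi$ span $C_c^\infty(\mathbb R^n)$, and the measures $\lambda_h$, $h\le1$, are tight. This proves statement 2.

Step 3. Take a smooth $f$ with compact sublevel sets, null level sets and $A^\star=\{0,1\}$, such that for small $|x|>0$
$$f(x)=\exp\big(-|x|^{-3}\big),\qquad f(1+x)=\exp\big(-|x|^{-3-\sin\log\log(1/|x|)}\big).$$
Both expressions increase with $|x|$ and vanish to infinite order at $x=0$. At the level $h=e^{-\ell}$ the well at 0 has width $2\ell^{-1/3}$. The well at 1 has width $2\ell^{-1/2}$ along one sequence $\ell\to\infty$, and $2\ell^{-1/4}$ along another.

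Let $O$ be a small neighbourhood of either minimizer, and choose $h_j\to0$ with $\lambda_{h_j}(O)\to0$. Let $v_j$ be the Lebesgue measure of $\{f\le h_j\}$. Choose times $t_j$ such that $t_jv_j\to\infty$ and $t_jv_j\lambda_{h_j}(O)\to0$.

The number of children in $\{f\le h_j\}$ up to time $t_j$ dominates a binomial variable with mean $q_-t_jv_j$. So, with probability tending to 1, the population at time $t_j$ consists of such children. The expected number of them in $O$ is at most $q_+t_jv_j\lambda_{h_j}(O)$, which tends to 0. Hence the Dirac measures at $(0,\dots,0)$ and at $(1,\dots,1)$ are both limit points of $\mu_t$. □
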